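\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\KIP}{\texttt{KIP}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Convergence of Kernel Inducing Points from One Gradient Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Inducing Points (\KIP) distills a dataset by running gradient descent on a small support set. The main theorem of Nguyen, Chen and Lee states that, for a linear kernel, this descent generically converges, and recovers a least squares classifier once there are as many support points as label coordinates. We give a short proof for \KIP\ with learned labels. Convergence follows from three matrix identities, a Rayleigh quotient estimate and one integral. It holds for every dataset, every initialization and every positive ridge parameter, in continuous and discrete time. The theorem was also claimed for \KIP\ with frozen labels. We show that its convergence assertion is false for that variant, and that its other conclusions hold whenever the gradient flow does converge.
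\end{abstract}

\section{Introduction}

Dataset distillation replaces a training set by a few synthetic examples that produce nearly the same model. The \KIP\ algorithm of Nguyen, Chen and Lee \cite{kip} fits kernel ridge-regression to a support set, measures the error on the target data, and moves the support set down the gradient of this error. The support labels may be learned along with the inputs or kept frozen. Theorem 1 of \cite{kip} is a convergence guarantee for the linear kernel.

The difficulty is that the loss has unbounded sublevel sets, so a support set can run off to infinity while its loss decreases. The argument in \cite{kip} follows the singular values of the support matrix, compactifies the space of matrices, and counts the dimension of a stable set at infinity. It is written for frozen labels, and learned labels are said to be analogous. We know of no other proof. As we will see, the two variants behave differently, which leaves the following

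\medskip
\noindent\textbf{Question:} \emph{What keeps the support set bounded?}
\medskip

When labels are learned, the answer is a lower bound on the gradient that decays only like the reciprocal of the norm of the support set. Integrating it bounds the logarithm of that norm. No compactification, genericity or smallness of the ridge parameter is needed for this.

\subsection{Summary of contributions}

\begin{itemize}
\item For learned labels we prove all the conclusions of \cite[Theorem 1]{kip}, with no assumption on the target data (Theorem \ref{main}). The result is stronger in two ways:
\begin{enumerate}
\item \textbf{Hypotheses:} Convergence holds for all initializations, and the ridge parameter $\lambda>0$ is arbitrary.
\item \textbf{Dynamics:} We treat gradient descent with a small constant step, in addition to the gradient flow analyzed in \cite{kip}.
\end{enumerate}
The proof is contained in Section \ref{sec:results}. Its only imported result is the center-stable manifold theorem, which is used to discard saddle points and plays no part in convergence.

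\item For frozen labels we do not prove the theorem as stated, because it is false (Example 1). Appendix \ref{app:frozen} proves the part that survives.

\item The generic set on which we recover a least squares classifier depends on $\lambda$, as does the stable set discarded in \cite{kip}. Appendix \ref{app:lambda} adds that it can be chosen before $\lambda$, so the theorem holds with either order of quantifiers.
\end{itemize}

\section{Setup}

A dataset is a pair of matrices whose rows are inputs and labels. Fix a target dataset $D=(X_t,y_t)\in\R^{n_t\times d}\times\R^{n_t\times C}$, and write $\theta=(X,Y)\in\R^{n\times d}\times\R^{n\times C}$ for a support set of size $n$. We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $A^+$ for the pseudoinverse of $A$.

Ridge-regression with parameter $\lambda>0$ ($\lambda$-RR) on $\theta$ gives the model $x\mapsto W^Tx$, where
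\[
K=XX^T+\lambda I,\qquad \alpha=K^{-1}Y,\qquad W=X^T\alpha .
\]
A \emph{least squares classifier} for $D$ is a minimizer of $w\mapsto|X_tw-y_t|$. One of them is $w_0=X_t^+y_t$, the output of $0$-RR on $D$. The \KIP\ loss is $\frac12|X_tW-y_t|^2$. Put $A=X_t$, and let $B=Aw_0$ be the projection of $y_t$ onto the column space of $A$. Up to an additive constant, the loss is
\[
L(\theta)=\tfrac12|E|^2,\qquad E=M-B,\qquad M=AW .
\]
Thus $L=0$ exactly when $W$ is a least squares classifier.

\begin{definition}
\emph{Gradient descent \KIP} is the flow $\dot\theta=-\nabla L(\theta)$, or the iteration $\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)$ with any step $\eta>0$ below a threshold depending on $D$, $\lambda$ and $\theta_0$. We then say that the labels are \emph{learned}. If only $X$ is updated, they are \emph{frozen}.
\end{definition}

\begin{definition}[\cite{kip}, specialized to linear models]
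Fix a distribution $\mathcal P$ on the unit ball of $\R^d$. A dataset with $\lambda$-RR coefficients $\tilde w$ is a \emph{strong $\eps$-approximation} of $D$, for the algorithms ($\lambda$-RR, $0$-RR) and mean-square loss, if $\mathbb E_{x\sim\mathcal P}\,\frac12|\tilde w^Tx-w_0^Tx|^2\le\eps$.
\end{definition}

\begin{definition}
A set of initializations is \emph{generic} if it is open and its complement has measure zero.\footnote{Such a set is dense, so it is generic in both senses allowed in \cite{kip}. Our exceptional sets are moreover covered by countably many submanifolds of positive codimension.}
\end{definition}

The next example shows why the labels must be learned.

\medskip
\noindent\textbf{Example 1: Frozen labels.} Take $d=n=n_t=C=1$, $X_t=1$ and $y_t=-1$. Freeze any label $y>0$, start at any $x_0>0$, and let $0<\lambda<x_0^2$. Then
\[
L(x)=\frac12\Big(1+\frac{xy}{x^2+\lambda}\Big)^2,\qquad
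L'(x)=\Big(1+\frac{xy}{x^2+\lambda}\Big)\frac{y(\lambda-x^2)}{(x^2+\lambda)^2}<0\quad\text{for }x\ge x_0 .
\]
So $x$ increases under the flow, and under the iteration with any step. A finite limit would be a critical point, hence $x\to\infty$. Convergence therefore fails on an open quadrant of initializations, for all small $\lambda$. The argument in \cite{kip} breaks where it infers, from the absence of non-global local minima, that $X^TK^{-1}$ tends to a minimizer. Here $X^TK^{-1}\to0$, while the minimizer is $-1/y$.

\section{Theoretical Results}\label{sec:results}

We use the center-stable manifold theorem \cite[Theorem III.7]{shub} in the following form. \emph{Let $\varphi$ be a smooth local diffeomorphism of an open subset of Euclidean space, with a fixed point $p$ at which its derivative has an eigenvalue of modulus greater than one. Then there are an open neighborhood $U$ of $p$ and a $C^1$ submanifold $\Delta$ of positive codimension such that every point whose forward orbit stays in $U$ lies in $\Delta$.}

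\begin{theorem}\label{main}
Let $D$ be an arbitrary dataset, let $\lambda>0$, and let the labels be learned.
\begin{enumerate}
\item From every initial support set $\theta_0$, gradient descent \KIP\ converges to a dataset $\tilde D$.
\item Let $\tilde w$ be the $\lambda$-RR coefficients of $\tilde D$. Then $\tilde D$ is a strong $\eps$-approximation of $D$ with $\eps=\frac12\|\tilde w-w_0\|_2^2$. If $n\ge C$, then for generic $\theta_0$ the matrix $\tilde w$ is a least squares classifier for $D$. If in addition that classifier is unique, then $\eps=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G=A^TE$. We have $dL=\langle\alpha G^T,dX\rangle+\langle XG,d\alpha\rangle$ and $K\,d\alpha=dY-dX\,W-X\,dX^T\alpha$. So the two blocks of $\nabla L$ are
\begin{equation}\label{grad}
L_Y=K^{-1}XG,\qquad L_X=\alpha G^T-L_YW^T-\alpha L_Y^TX .
\end{equation}
Put $r=(\lambda+|\theta|^2)^{1/2}$ and $h=L(\theta_0)$.

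\medskip
\noindent\textbf{Step 1: The gradient inequality.} We show that there are a finite set $\Sigma$, depending only on $D$, and a constant $c$ such that
\begin{equation}\label{key}
\dist(L,\Sigma)^{3/4}\le c\,r\,|\nabla L|\qquad\text{whenever }L\le h .
\end{equation}

Write $\delta=r|\nabla L|$. Implied constants depend only on $D$ and $h$. Note that $M=O(1)$, $|X|,|Y|\le r$ and $\|K\|_2\le r^2$. The columns of $E$ lie in the column space of $A$, so $G^TA^+=E^T$. Also $W^TA^+=M^T(AA^T)^+=O(1)$. Multiplying the formula for $L_X$ on the right by $A^+$ therefore gives
\[
\alpha E^T=Q+\alpha R,\qquad Q=(L_X+L_YW^T)A^+=O(\delta/r),\qquad R=L_Y^TXA^+=O(\delta).
\]
Since $M=AX^T\alpha$ and $E^TAX^T=L_Y^TK$, we obtain
\begin{equation}\label{three}
\begin{aligned}
E^TM&=L_Y^TY&&=O(\delta),\\
ME^T&=AX^TQ+MR&&=O(\delta),\\
E^TME^T&=L_Y^TKQ+E^TMR&&=O(\delta^2).
\end{aligned}
\end{equation}

These bounds force each singular value of $E$ to be close to zero or to a singular value of $B$. To see this, let $\Lambda$ consist of $0$ and the eigenvalues of $H=-\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$, and let $\gamma>0$ be a lower bound for the gaps in $\Lambda$. Suppose $Eb=sa$ and $E^Ta=sb$, with $s>0$ and $|a|=|b|=1$. Set $z=(a,b)/\sqrt2$ and
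\[
e=(H-s)z=-(Mb,\,M^Ta)/\sqrt2 .
\]
We have $sMb=ME^Ta$, $\;sM^Ta=M^TEb$ and $s^2\langle z,e\rangle=-b^TE^TME^Ta$. By \eqref{three}, both $s^2|e|^2$ and $s^2\langle z,e\rangle$ are $O(\delta^2)$.

Let $\mu\in\Lambda$ be nearest to $s$. Every $\nu\in\Lambda$ satisfies $\gamma|\nu-\mu|\le|\nu-\mu|^2\le4|\nu-s|^2$. Expanding $z$ in eigenvectors of $H$ gives $|\langle z,(H-\mu)z\rangle|\le4|e|^2/\gamma$. Hence
\[
s^2(s-\mu)=s^2\langle z,(H-\mu)z\rangle-s^2\langle z,e\rangle=O(\delta^2).
\]
As $0\in\Lambda$, we have $|s-\mu|\le s$ and $|s+\mu|\le3s$, so $|s^2-\mu^2|^3\le27s^4|s-\mu|^2=O(\delta^4)$. Now $L$ is the sum of $s^2/2$ over at most $C$ nonzero singular values. Thus $\dist(L,\Sigma)=O(\delta^{4/3})$ for $\Sigma=\{\frac12(\mu_1^2+\dots+\mu_C^2):\mu_i\in\Lambda\}$. This is \eqref{key}.

\medskip
\noindent\textbf{Step 2: Convergence.} Consider a piecewise $C^1$ path from $\theta_0$ along which
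\begin{equation}\label{angle}
-\dot L\ge\tfrac13|\nabla L|\,|\dot\theta|>0 .
\end{equation}
By \eqref{key} and the substitution $u=L$,
\[
\int\frac{|\dot\theta|}{r}\,dt\le\int\frac{-3\dot L}{r|\nabla L|}\,dt\le3c\int_0^h\dist(u,\Sigma)^{-3/4}\,du=:\kappa<\infty .
\]
Since $|\dot r|\le|\dot\theta|$, it follows that $r\le r(\theta_0)e^\kappa$. So the path has length at most $\Gamma=\kappa\,r(\theta_0)e^\kappa$.

The flow satisfies \eqref{angle} unless it is stationary. It therefore has finite length, exists for all time, and converges.

For the iteration, let $\beta>0$ be a Lipschitz constant for $\nabla L$ on the closed ball of radius $\Gamma+1$ about $\theta_0$, and let $\eta\le1/(2\beta)$. We may assume that no iterate is critical. Join the iterates by segments with velocity $-\nabla L(\theta_k)$. While this path remains in the ball, $|\nabla L+\dot\theta|\le\frac12|\dot\theta|$. Then $-\dot L\ge\frac12|\dot\theta|^2$ and $|\nabla L|\le\frac32|\dot\theta|$, so \eqref{angle} holds. The length before a first exit would be at most $\Gamma$, so the path never exits, and it converges.

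In both cases the limit is a critical point, by continuity of $\nabla L$. This proves Part 1.

\medskip
\noindent\textbf{Step 3: The limit.} The value of $\eps$ follows from $|(\tilde w-w_0)^Tx|\le\|\tilde w-w_0\|_2$ for $|x|\le1$. It remains to show that for $n\ge C$ the limit generically has $L=0$. A unique least squares classifier then forces $\tilde w=w_0$.

Let $p$ be a critical point with $L(p)>0$, so that $G\ne0$. Use the smooth global coordinates $(X,\alpha)$, in which $L=\frac12|AX^T\alpha-B|^2$. Criticality gives $\alpha G^T=0$. Hence $\rank\alpha<C\le n$, and some unit vector $u$ has $u^T\alpha=0$. Choose vectors $a,b$ with $a^TGb\neq0$. On the plane $(X+sua^T,\ \alpha+tub^T)$, the coefficient matrix is $W+t(X^Tu+sa)b^T$. At $s=t=0$ we get $\partial_s^2L=0$ and $\partial_s\partial_tL=a^TGb\ne0$. So the Hessian at $p$ is indefinite, a property that does not depend on the coordinates.

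The time-one map $\varphi$ of the flow has derivative $\exp(-\nabla^2L(p))$ at $p$, so the center-stable manifold theorem applies. Countably many of the resulting neighborhoods $U_j$ cover all such $p$. A trajectory converging to such a point eventually stays in some $U_j$. It therefore starts in $\bigcup_{j,k}\varphi^{-k}(\Delta_j)$, a countable union of submanifolds of positive codimension. Hence $L\to0$ along the flow for almost every $\theta_0$.

Finally, fix $h_*>0$ smaller than every positive element of $\Sigma$. By \eqref{key}, all critical values lie in $\Sigma$. So, for either dynamics, $L\to0$ if and only if $L<h_*$ at some finite time. For the flow this is an open condition on $\theta_0$. It passes to the iteration with all small steps, because Euler's method converges on finite time intervals. This proves Part 2.
\end{proof}

\section{Related Work}

\noindent\textbf{Theory of dataset distillation:} The algorithm, the notion of $\eps$-approximation and the statement we reprove are due to Nguyen, Chen and Lee \cite{kip}. The existence and size of distilled datasets are studied in \cite{izzo,maalouf,chen}. In particular, Chen, Huang and Weng \cite{chen} show that one point per class is necessary and sufficient in many settings. For a bilevel formulation of regularized linear regression with more features than distilled points, \cite{regression} obtains linear rates from Polyak--{\L}ojasiewicz properties.

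\medskip
\noindent\textbf{Gradient inequalities:} Bounding the length of a trajectory by integrating a gradient inequality is the method of {\L}ojasiewicz \cite{loj}. Condition \eqref{angle} is the angle condition of Absil, Mahony and Andrews \cite{absil}. Fisher \cite{fisher} uses global inequalities in place of compactness, and Josz \cite{josz} uses uniform length bounds to pass from the flow to small constant steps. Weighting the gradient by the norm of the point is familiar from the Cerami and Malgrange conditions. The Rayleigh quotient estimate in Step 1 is a variant of the Kato--Temple inequality \cite{kato}.

\medskip
\noindent\textbf{Matrix factorization:} The worst-case exponent $3/4$ at global minimizers of matrix factorization is due to Josz and Ouyang \cite{ouyang}. The work closest to Step 1 is that of Elhishi, Roux and d'Aspremont \cite{elhishi}, who bound the three products in \eqref{three} for that problem and deduce a gradient inequality for bounded factors and small loss. Inequality \eqref{key} concerns a different gradient, covers every critical level, and controls the dependence on $|\theta|$.

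\medskip
\noindent\textbf{Saddle points:} In the coordinates $(X,\alpha)$, the loss is that of a two-layer linear network, whose saddle structure goes back to Baldi and Hornik \cite{baldi}. The covering argument in Step 3 is that of \cite{lee,panageas}. Convergence proofs for linear networks \cite{chitour,bah} also combine boundedness with saddle avoidance. They get boundedness from conservation laws of the Euclidean gradient flow in the factors, which is a different flow from \KIP.

\section{Conclusion}

For linear \KIP\ with learned labels, inequality \eqref{key} gives every trajectory finite length, and a two-variable Hessian computation identifies the generic limit. With frozen labels, the support set can escape to infinity from an open set of initializations. We leave open for which target datasets the frozen variant converges generically, and whether \eqref{key} has an analogue for nonlinear kernels.

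\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Remarks on the Order of Quantifiers}\label{app:lambda}

The appendices are not used in the proof of Theorem \ref{main}. Both rely on one more identity. Put $N=L_Y\alpha^T$. By \eqref{grad},
\begin{equation}\label{N}
L_X=\alpha G^T-(N+N^T)X,\qquad L_XX^T=\lambda N^T-NXX^T .
\end{equation}
Along the flow, with learned or frozen labels, the matrix $S=XX^T-\lambda I$ therefore satisfies
\begin{equation}\label{S}
\dot S=NS+SN^T .
\end{equation}
Thus $S(t)=T(t)S(0)T(t)^T$, where $T$ is the invertible solution of $\dot T=NT$ with $T(0)=I$. The number of positive eigenvalues of $S$ is constant. In particular, \emph{if all $\min(n,d)$ singular values of $X$ exceed $\sqrt\lambda$ initially, they do so at all times.}

\begin{theorem}
Let $D$ be arbitrary, let $n\ge C$, and let the labels be learned. For generic $\theta_0=(X_0,Y_0)$ there is $\lambda_0>0$ such that all the conclusions of Theorem \ref{main} hold for every $\lambda\in(0,\lambda_0)$.
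\end{theorem}

\begin{proof}
By the end of Step 3, it suffices to show that the flow reaches $\{L<h_*\}$. Recall that $h_*$ does not depend on $\lambda$.

If $n\ge d$, take $X_0$ of rank $d$ and $\lambda<\sigma_{\min}(X_0)^2$. Then the limit of $X$ has rank $d$, so $L_Y=0$ gives $G=0$ and $L=0$ there.

Now let $n<d$ and $\Omega=\{\rank X=n\}$. On $\Omega$ the loss is smooth in $(\theta,\lambda)$ down to $\lambda=0$, and the proofs of \eqref{key} and of the length bound remain valid at $\lambda=0$. So a maximal trajectory in $\Omega$ of the $\lambda=0$ flow has finite length and a limit $(X^*,Y^*)$. We claim that $\rank X^*=n$. Granting this, the trajectory exists for all time and converges to a critical point in $\Omega$. Step 3, applied on $\Omega$, shows that generic trajectories reach $\{L<h_*\}$ in finite time. By continuous dependence on $\lambda$, so do those with the same initial point and small $\lambda>0$.

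Suppose the claim fails. At each time take a singular value decomposition $X=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_n>0$; no continuity of the vectors is needed. Call $i$ \emph{small} if $i>\rank X^*$, that is, if $\sigma_i\to0$. Let $J$ be the orthogonal projection onto $\ker A\cap\ker X^*$, and put $\rho=|XJ|$, so that $\rho\to0$. The estimates below hold near the end of the trajectory.

First, \eqref{S} with $\lambda=0$ says that $XX^T+YY^T$ is constant, and this constant is positive definite. So the Gram matrix of the vectors $Y^Tu_i$, for small $i$, is uniformly positive definite. The matrix $M=\sum_i\sigma_i^{-1}Av_i(Y^Tu_i)^T$ is bounded, as are its terms with $i$ not small. Hence $Av_i=O(\sigma_i)$ for small $i$.

Next, $x\mapsto(Ax,X^*x)$ is injective on the range of $I-J$, and $X\to X^*$. For small $i$ this gives
\[
|(I-J)v_i|=O\big(|Av_i|+|X(I-J)v_i|\big)=O(\sigma_i+\rho).
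\]
Eventually, then, $\rho\ge|u_i^TXJ|=\sigma_i|Jv_i|\ge\sigma_i/2>0$. So $\sigma_i$ and $|(I-J)v_i|$ are both $O(\rho)$.

Finally, $G^TJ=0$, so \eqref{N} gives
\[
\rho\dot\rho=\langle XJ,(N+N^T)XJ\rangle=2\sum_iu_i^TN^TXJX^Tu_i .
\]
If $i$ is not small, then $u_i^TN^T=\sigma_i^{-2}u_i^TYL_Y^T=O(|\dot\theta|)$, and the $i$th term is $O(\rho^2|\dot\theta|)$. For small $i$, let $P=I-X^TK^{-1}X$ be the projection onto $\ker X$. We have $N^TX=\alpha G^T(I-P)$ and $L_XP=\alpha G^TP$, so $N^TXJ=-L_XPJ$. As $Pv_i=0$, the $i$th term equals $\sigma_iu_i^TL_XP(I-J)v_i$, which is again $O(\rho^2|\dot\theta|)$. Therefore $\frac{d}{dt}\log\rho=O(|\dot\theta|)$. The length is finite, so this contradicts $\rho\to0$.
\end{proof}

\section{Frozen Labels}\label{app:frozen}

With frozen labels, Part 2 of the theorem remains true for the flow whenever there is a limit.

\begin{theorem}
Let $D$ be arbitrary and let the labels $Y$ be frozen. If the flow converges, its limit is a strong $\eps$-approximation of $D$ with $\eps=\frac12\|\tilde w-w_0\|_2^2$. Suppose also that $n\ge C$ and that $X_0$ and $Y$ have full rank. Then there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$ for which the flow converges, $\tilde w$ is a least squares classifier for $D$.
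\end{theorem}

\begin{proof}
The value of $\eps$ is obtained as in Step 3. Let $\lambda<\sigma_{\min}(X_0)^2$, and evaluate all matrices at the limit. There $L_X=0$, and by \eqref{S} each eigenvalue $\sigma_i^2$ of $XX^T$ is zero or at least $\lambda$. If $N=0$, then $\alpha G^T=0$ by \eqref{N}. Since $\rank\alpha=C$, we get $G=0$, as required.

Suppose $N\neq0$. In an orthonormal eigenbasis of $XX^T$, \eqref{N} gives $\lambda N_{ji}=\sigma_j^2N_{ij}$, and hence $(\lambda^2-\sigma_i^2\sigma_j^2)N_{ij}=0$. So $N_{ij}=0$ unless $\sigma_i^2=\sigma_j^2=\lambda$, and $N$ is symmetric. Take a unit vector $u$ with $Nu=\nu u$ and $\nu\ne0$. Then $XX^Tu=\lambda u$.

From $\nu u=N^Tu$ we get $2\lambda\nu u=YL_Y^Tu$, so $u$ lies in the column space of $Y$. From $L_X^Tu=0$ we get $2\nu X^Tu=G\alpha^Tu$, so the unit vector $v=X^Tu/\sqrt\lambda$ lies in the row space of $A$. Consequently
\[
\frac{\sigma_{\min}(Y)}{2\sqrt\lambda}\le\frac{|u^TY|}{2\sqrt\lambda}=|v^TW|=|v^TA^+M|\le\|A^+\|_2\Big(|B|+\sqrt{2L(\theta_0)}\Big).
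\]
As $\lambda\to0$, the initial coefficients tend to $X_0^+Y$, so the right side stays bounded. Hence $N\neq0$ is impossible for small $\lambda$.
\end{proof}

This also shows that the failure in Example 1 is not confined to dimension one. Take $C\le n\le d$, $X_t=I$ and $y_t=0$. For full-rank $X_0$ and $Y$ and small $\lambda$, a limit would have $\rank X=n$ and $X^T\alpha=0$, which is impossible since $\alpha\neq0$. So for this dataset the frozen-label flow fails to converge from generic initializations.

\end{document}
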